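# Optimal Sampling for Continuous-time Hammerstein System Identification With a Brownian Input

Claude

*Autonomous unpublished manuscript*

Abstract— **The nonlinear characteristic of a continuous-time Hammerstein system is recovered from $n$ input-output samples. The input is a reflected Brownian motion, unobserved between samples, and the output noise is white and Gaussian. The characteristic has zero mean and lies in a cosine Sobolev ball of order $s\ge1$. The impulse response is smooth, decays exponentially, and is unknown apart from its scale and relative degree $r$. For the instants $t_i=i^\alpha$, $0<\alpha<1$, the minimax mean integrated square error is shown to have exact order $n^{-2s\kappa}$, where**

$$\kappa=\min\left\{\frac{1+(2r-1)\alpha}{2s+2r+2},\ \frac1{2s+3},\ \frac{2-\alpha}{2s+5}\right\}.$$

**Every $\alpha$ between $1/(2s+3)$ and $(2s+1)/(2s+3)$ gives the best order available to any deterministic instants. Sampling with a fixed step is worse by a power of $n$.**

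Keywords— **System identification, Hammerstein system, sampled data, nonparametric estimation, minimax rate.**

## I. Introduction

Nonparametric identification of Hammerstein systems is surveyed in [1]. Continuous-time systems with white input were studied by Greblicki, first from continuous records [2] and then from samples [3]. For the instants $t_i=i^\alpha$, the kernel algorithms in [3] have pointwise error $O(n^{-2/5})$ if $\alpha\ge4/5$ and $O(n^{-\alpha/2})$ otherwise. In these bounds, a shrinking sampling step never helps.

A physical input, however, usually has continuous paths. We ask how $n$ samples should then be spread in time, and answer the question for a reflected Brownian input, under the assumptions of Section II. The best step shrinks, but neither too slowly nor too fast. Lower bounds are proved for arbitrary deterministic instants and a known impulse response. For every $0<\alpha<1$ they are attained, without logarithmic loss, by an algorithm which does not know that response.

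We know of no earlier minimax result for this problem. Correlated inputs have been treated in discrete time [1], [4], where no part of the input path is hidden. Regression on integrals of a function of a curve is studied in [5], for prediction from independent curves. The closest phenomena occur in estimating the coefficients of a diffusion. There, a fixed step makes the problem ill-posed [6], and both high and low sampling frequencies are covered in [7]. The error caused by sampling an integral of a Markov process is examined in [8].

Our algorithm borrows two ideas. Estimating products of the parameters of the two subsystems is the overparametrization method, see [9]. Removing variance in stages of doubling dimension comes from multilevel Monte Carlo approximation [10], [11].

## II. Statement of the problem

Let $\{X(t);t\in(-\infty,\infty)\}$ be a Brownian motion with $E(X(t)-X(t'))^2=2|t-t'|$, where $X(0)$ is uniform on $[0,2\pi]$ and independent of the increments. The input $U(t)=\arccos(\cos X(t))$ is the stationary reflected Brownian motion on $[0,\pi]$. It is a Markov process with uniform density. For $e_j(u)=\sqrt2\cos ju$, $j\ge1$,

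$$E\{e_j(U(t))e_l(U(t'))\}=\delta_{jl}e^{-j^2|t-t'|}.\tag{1}$$

The characteristic belongs to the class

$$\mathcal M=\Big\{m=\sum_{j\ge1}a_je_j:\ \sum_{j\ge1}j^{2s}a_j^2\le1\Big\},\qquad s\ge1.$$

Thus $\sum|a_j|<\infty$, $|m|\le2$, and, as in [3], $Em(U)=0$.

The impulse response $k$ vanishes for $t<0$ and is smooth on $[0,\infty)$. For fixed positive $\beta,A_0,A_1,\dots$ and an integer $r\ge1$,

$$|k^{(q)}(t)|\le A_qe^{-\beta t}\ \ (q\ge0),\qquad k^{(q)}(0)=0\ \ (q<r-1),\qquad k^{(r-1)}(0)=1.\tag{2}$$

We denote this class by $\mathcal K$. The last equality fixes the scale, which the cascade structure leaves undetermined. After scaling, every stable rational transfer function of relative degree $r$ satisfies (2) with suitable constants.

At deterministic instants $t_1<\dots<t_n$ we observe $U(t_i)$ and

$$Y(t_i)=W(t_i)+Z_i,\qquad W(t)=\int_{-\infty}^tk(t-t')m(U(t'))dt'.$$

The $Z_i$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$, independent of $X$. The error of an estimate $\hat m$ is

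$$\operatorname{MISE}(\hat m)=\frac1\pi E\int_0^\pi(\hat m(u)-m(u))^2du.$$

Let $0<\alpha<1$. The sampling is *of type $\alpha$* if, with $\Delta=n^{\alpha-1}$, $T=n^\alpha$ and fixed $c_1,c_2>0$,

$$t_{i+1}-t_i\ge c_1\Delta\ \ (i<n),\qquad t_{i+1}-t_i\le c_2\Delta\ \ (n/2\le i<n),\qquad t_n-t_1\le c_2T.\tag{3}$$

Examples are $t_i=i^\alpha$ and $t_i=in^{\alpha-1}$. We put

$$\kappa=\min\left\{\frac{1+(2r-1)\alpha}{2s+2r+2},\ \frac1{2s+3},\ \frac{2-\alpha}{2s+5}\right\}.\tag{4}$$

Positive constants $c,C$ may change from line to line and depend only on $s,r,\sigma,\alpha$ and the constants in (2) and (3). Convolution is denoted by $*$, and $\|\xi\|_q=(E|\xi|^q)^{1/q}$. For an integer $j$ we write $\chi_j(t)=\exp(\sqrt{-1}\,jX(t))$, so that $e_j(U(t))=(\chi_j(t)+\chi_{-j}(t))/\sqrt2$.

## III. Algorithm

For white input, the regression of the output on the input is proportional to $m$. In our problem, (1) gives instead

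$$E\{W(t+\lambda)|U(t)=u\}=\sum_ja_je_j(u)\int_0^\infty k(t')e^{-j^2|t'-\lambda|}dt'.$$

Each $a_j$ is multiplied by its own unknown factor, which is $O(j^{-2})$. Estimating this regression is therefore not enough.

In this section and the next, the sampling is of type $\alpha$ and $n$ is large. We call the horizon *short* if $\alpha<1/(2s+3)$ and *long* otherwise. For a short horizon $\kappa>\alpha$, and we put $h=n^{\alpha-\kappa}$. For a long one we put $h=1$. Fix $\eta\in(0,1]$ and let $N=2^R$ be the largest power of two not exceeding $\eta n^\kappa$. By (4),

$$Nh\le\eta T,\qquad N^{2s+3}(1+N^2\Delta)\le2nh^{2r-1},\qquad h^{-1}\le2N/\eta.\tag{5}$$

Let $\varepsilon=(1-\alpha)/(20r)$ and let $p$ be the least integer such that $p\ge r+3+(s+1)/\varepsilon$ and, for a short horizon, also $p\ge1/(\kappa-\alpha)$.

For a long horizon put $\tilde k=k$. For a short one, let $\tilde k$ be zero for $t<0$ and the Taylor polynomial of $k$ at zero, of degree $p-1$, for $t\ge0$. We shall estimate the functions $\theta_j=a_j\tilde k$. Note that $a_j=\theta_j^{(r-1)}(0)$.

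*The probe.* Given $j$, a starting point $b$, and a width $\tau$, set

$$v_i=\max\{0,1-|4(t_i-b)/\tau-2|\},\qquad\rho_i=e^{-j^2(t_i-t_{i-1})},$$

$$x=\frac1M\sum_i\frac{v_i-\rho_iv_{i-1}}{1-\rho_i^2}\big[e_j(U(t_i))-\rho_ie_j(U(t_{i-1}))\big],\tag{6}$$

where $M=j^{-2}\sum_i(v_{i-1}+v_i)(1-\rho_i)/(1+\rho_i)$. The function $\varphi(t)=E\{xe_j(U(t))\}$ is known from (1), and $E\{xW(t)\}=a_j(k*\varphi)(t)$. Multiplying the output by $x$ thus imitates an experiment in which the linear subsystem is excited by the pulse $\varphi$.

*The local fit.* Given also a lag $\lambda\ge0$ and a signal $y$, find the polynomial $P$ of degree at most $p$ minimizing

$$\sum_{t_i\in J}\big(y(t_i)-(P*\varphi)(t_i)\big)^2,\qquad J=[b+\lambda+\tau,b+\lambda+2\tau).$$

For a long horizon, $L_q[y]$ is the coefficient of $((t-\lambda)/\tau)^q$ in $P(t)$. For a short horizon only $\lambda=0$ is used, and $L_q[y]$ is this coefficient minus the one obtained in the same way from $J=[b-\tau,b)$.

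*The stages.* Stage $\nu=1,\dots,R$ has

$$B_\nu=\left\lfloor\frac{c_1T}{20h(R-\nu+1)^2}\right\rfloor$$

starting points $b$, spaced $3h$ apart. It uses the data from an interval $I_\nu$ which extends at least $\sqrt T$ beyond these points on both sides and whose ends are sampling instants. The intervals follow one another at distances of at least 1. Since $\sum3hB_\nu\le c_1T/4$ and $R=O(\ln n)$, we can place them all in $[t_{\lceil n/2\rceil},t_n]$.

We start from $\hat\theta_j^0=0$. At stage $\nu$, let $t_*$ be the left end of $I_\nu$ and let $\mathcal S$ consist of the input samples in $I_\nu$. The preceding stage gives the predicted output

$$\hat W(t)=\sum_l\int_{t_*}^t\hat\theta_l^{\nu-1}(t-t')E\{e_l(U(t'))|\mathcal S\}dt'.$$

The conditional expectation is a known function of the two samples adjacent to $t'$.

Put $N_\nu=2^\nu$. For $j\le N_\nu$, let $d_j=\lceil(N_\nu/j)^\varepsilon\rceil$ for a long horizon and $d_j=1$ for a short one, and take $\tau=h/d_j$. For $\lambda=0,\tau,\dots,(d_j^2-1)\tau$ and $0\le q<p$, compute

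$$\hat\vartheta_{j\lambda q}=\frac1{B_\nu}\sum_b\Big\{xL_q[Y-\hat W]+L_q[\hat\theta_j^{\nu-1}*\varphi]\Big\},\tag{7}$$

where $x$, $\varphi$ and $L_q$ depend on $b$. Define

$$\hat\theta_j^\nu(t)=\sum_{q<p}\hat\vartheta_{j\lambda q}\Big(\frac{t-\lambda}\tau\Big)^q,\qquad\lambda\le t<\lambda+\tau.$$

For a long horizon the estimate is zero outside $[0,d_j)$. For a short one, the single polynomial is used on all of $[0,\infty)$ and the estimate is zero for $t<0$. For $j>N_\nu$ we set $\hat\theta_j^\nu=0$. The final estimate is

$$\hat m_n=\sum_{j\le N}\hat a_je_j,\qquad\hat a_j=(\hat\theta_j^R)^{(r-1)}(0).\tag{8}$$

## IV. Convergence of the algorithm

All widths used satisfy $\tau\le1$, and $\tau/\Delta\to\infty$ uniformly. Lemmas 1 and 2 concern the probe and the fit. Write $x=(x^++x^-)/\sqrt2$, where $x^\pm$ is (6) with $\chi_{\pm j}$ in place of $e_j(U)$.

*Lemma 1:* The function $\varphi$ is a probability density supported in $[b,b+\tau]$, and

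$$\|x^\pm\|_4^2\le C(1+j^2\Delta)\Big(\frac{j^2}\tau+\frac1{j^2\tau^3}\Big).$$

*Proof:* By (1), the covariance of the $i$th bracket in (6) with $e_j(U(t_{i'}))$ is zero for $i'<i$ and $(1-\rho_i^2)e^{-j^2(t_{i'}-t_i)}$ otherwise. The resulting sum telescopes to $\varphi(t_{i'})=v_{i'}/M$.

Being a combination of the functions $e^{-j^2|t-t_i|}$, $\varphi$ satisfies $\varphi''=j^4\varphi$ off the sampling instants and vanishes at infinity. It is therefore nonnegative and is zero outside $[b,b+\tau]$. Its integral over $[t_{i-1},t_i]$ equals

$$\frac{v_{i-1}+v_i}{Mj^2}\tanh\frac{j^2(t_i-t_{i-1})}2,$$

and these numbers add up to 1.

Let $\omega=\min(1,j^2\Delta)$. The variables $\chi_j(t_i)-\rho_i\chi_j(t_{i-1})$ are martingale differences whose squared $L^4$ norms are at most $C\omega$. The sum (6) has $O(\tau/\Delta)$ terms, and

$$1-\rho_i^2\ge c\omega,\qquad|v_i-\rho_iv_{i-1}|\le C(\omega+\Delta/\tau),\qquad M\ge cj^{-2}\omega\tau/\Delta.$$

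Burkholder's inequality, in the form $\|\sum\xi_i\|_4^2\le C\sum\|\xi_i\|_4^2$ for martingale differences, gives

$$\|x^\pm\|_4^2\le Cj^4\Big[\frac\Delta{\omega\tau}+\Big(\frac\Delta{\omega\tau}\Big)^3\Big].$$

This implies the assertion both for $\omega=j^2\Delta$ and for $\omega=1$. ∎

Denote $\vartheta_{j\lambda q}=\tau^q\theta_j^{(q)}(\lambda)/q!$. Let $\epsilon_j=|a_j|d_j^{-p}$ for a long horizon and $\epsilon_j=0$ for a short one.

*Lemma 2:* We have $L_q[y]=\sum_i\psi_iy(t_i)$ with $\sum|\psi_i|\le C$ and $\sum\psi_i^2\le C\Delta/\tau$. For $q<p$,

$$|L_q[\theta_j*\varphi]-\vartheta_{j\lambda q}|\le C\epsilon_j.$$

For a short horizon, $L_q$ vanishes on polynomials of degree at most $p$.

*Proof:* Expand $P$ in powers of $(t-\lambda)/\tau$ and $P*\varphi$ in powers of $z=(t-b-\lambda)/\tau$. By Lemma 1, the map $P\mapsto P*\varphi$ has a triangular matrix with unit diagonal and bounded entries. Its inverse is thus bounded.

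In the variable $z$, the instants in $J$ fill $[1,2)$ or $[-1,0)$ with gaps of order $\Delta/\tau$. Hence the Gram matrix of $1,z,\dots,z^p$ at these points has eigenvalues at least $c\tau/\Delta$. This gives $|\psi_i|\le C\Delta/\tau$ and the first assertion.

On the interval following the pulse, $\theta_j*\varphi$ involves only lags in $[\lambda,\lambda+2\tau]$. There $\theta_j$ differs from its Taylor polynomial at $\lambda$ of degree $p-1$ by at most $C\epsilon_j$, and the fit recovers that polynomial exactly from its convolution with $\varphi$. On $[b-\tau,b)$ we have $\theta_j*\varphi=0$. The second assertion follows. Finally, if $y$ is a polynomial of degree at most $p$, both fits return the same $P$. ∎

We measure errors with the weights $w_l=(l^2+l^{-2}h^{-2})^{-1}$ and the norm

$$\|D\|_*=\begin{cases}\sup_{t\ge0}(1+t)^2|D(t)|,&\text{long horizon},\\ \sup_{0\le t\le3h}|D(t)|,&\text{short horizon}.\end{cases}$$

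By (2) and Lemma 1,

$$\|\theta_l\|_*\le C|a_l|h^{r-1},\qquad\|x^\pm\|_4^2\le C\Lambda_j,\quad\text{where }\Lambda_j=\frac{d_j^3(1+N^2\Delta)}{hw_j}.\tag{9}$$

*Lemma 3:* At stage $\nu$, with $D_l=\theta_l-\hat\theta_l^{\nu-1}$,

$$E(\hat\vartheta_{j\lambda q}-\vartheta_{j\lambda q})^2\le C\epsilon_j^2+\frac{Cd_j\Lambda_j}{B_\nu}\left[\frac\Delta h+\sum_l\Big(h+\frac1{(1+|j-l|)^2}\Big)w_lE\|D_l\|_*^2\right].$$

*Proof:* For $t\in I_\nu$ define

$$W^\circ(t)=\int_{t_*}^tk(t-t')m(U(t'))dt',\qquad V_0(t)=\int_{t_*}^t(k-\tilde k)(t-t')m(U(t'))dt',$$

$$V(t)=\sum_l\int_{t_*}^tD_l(t-t')e_l(U(t'))dt',$$

and $\zeta(t_i)=Z_i+W^\circ(t_i)-E\{W^\circ(t_i)|\mathcal S\}$. With the $D_l$ held fixed in conditional expectations,

$$Y-\hat W=\big(W-W^\circ+E\{V_0|\mathcal S\}\big)+\zeta+E\{V|\mathcal S\}.\tag{10}$$

We first bound the term in parentheses deterministically. The margin in $I_\nu$ gives $|L_q[W-W^\circ]|\le Ce^{-\beta\sqrt T}$. For a long horizon $V_0=0$. For a short one, consider $\sum_i\psi_i(k-\tilde k)(t_i-t)$. It is zero for $t>b+2h$ and $O(h^p)$ on $[b-h,b+2h]$. For $t<b-h$ it is $O(h^pe^{-\beta(b-t)})$, by Taylor's formula and because $L_q$ annihilates polynomials. Thus $|L_q[V_0]|\le Ch^p\le C/n$. In both cases, $L_q$ of the term in parentheses is at most $C/n$ in modulus.

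For fixed $D_l$, the probes and the other two terms depend only on the noise in $I_\nu$ and on $X$ modulo $2\pi$ in $I_\nu$. Given the past up to the end of $I_{\nu-1}$, the density of $X(t_*)$ modulo $2\pi$ relative to the uniform law is at most $1+2\sum_{l\ge1}e^{-l^2}<2$. At the cost of a factor 2, we may therefore treat the $D_l$ as deterministic and $X$ modulo $2\pi$ as stationary. The term in parentheses then contributes at most $C\Lambda_j/n^2\le C\Lambda_j\Delta/(B_\nu h)$ to the mean square error.

Next consider $\zeta$. For numbers $\gamma_i$ put $g(t)=\sum\gamma_ik(t_i-t)$. By (2) and (3),

$$\int g^2\le C\sum_{i,i'}|\gamma_i\gamma_{i'}|e^{-\beta|t_i-t_{i'}|}\le\frac C\Delta\sum\gamma_i^2.$$

Given $\mathcal S$, the pieces of $U$ on distinct sampling gaps are independent. Since $m$ is bounded,

$$E\Big\{\Big(\sum\gamma_i\zeta(t_i)\Big)^2\Big|\mathcal S\Big\}\le\sigma^2\sum\gamma_i^2+C\Delta\int g^2\le C\sum\gamma_i^2.$$

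The fits for different $b$ use disjoint sets of instants, and $x$ is $\mathcal S$-measurable. Taking $\gamma_i=x\psi_i/B_\nu$, we see that $\zeta$ contributes at most $C\Lambda_j\Delta/(B_\nu\tau)=Cd_j\Lambda_j\Delta/(B_\nu h)$.

The last term in (10) enters (7) as $E\{S|\mathcal S\}$, where $S=B_\nu^{-1}\sum_bxL_q[V]$. By (1), $ES=B_\nu^{-1}\sum_bL_q[D_j*\varphi]$. Together with the second summand in (7), this gives $B_\nu^{-1}\sum_bL_q[\theta_j*\varphi]$, which is within $C\epsilon_j$ of $\vartheta_{j\lambda q}$ by Lemma 2. As conditioning does not increase variance, it remains to bound $\operatorname{var}S$. We have

$$L_q[V]=\sum_l\int g_l(t)e_l(U(t))dt,\qquad g_l(t)=1_{\{t\ge t_*\}}\sum_i\psi_iD_l(t_i-t).$$

Let the horizon be short. Then $D_l$ is a polynomial of degree less than $p$ on $[0,\infty)$. By Lemma 2, $g_l$ vanishes outside $[b-h,b+2h]$, is bounded by $C\|D_l\|_*$, and satisfies

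$$\int g_l=\sum_i\psi_i\int_0^{t_i-b+h}D_l(t)dt=0.$$

Lemma 6 in the appendix gives $\|\int g_l\chi_{\pm l}\|_4^2\le Chw_l\|D_l\|_*^2$. In the terminology of the appendix, the products $x^+\int g_l\chi_{\pm l}$ have the distinct indices $j\pm l$, of modulus at least $|j-l|$. The products with $x^-$ are their conjugates. Lemma 5, Hölder's inequality and (9) yield

$$\operatorname{var}S\le\frac{C\Lambda_j}{B_\nu}\sum_l\Big(1+\frac1{h(1+|j-l|)^2}\Big)hw_l\|D_l\|_*^2.$$

Let the horizon be long. Split each $g_l$ among the intervals $[b+\lambda+1-\mu,b+\lambda+2-\mu)$, $\mu=0,1,\dots$, and write $S=\sum_\mu S_\mu$ accordingly. On the $\mu$th interval, $|g_l|\le C(1+\mu)^{-2}\|D_l\|_*$. The corresponding products depend on $X$ in $[b-\mu,b+d_j+2]$. Since $l^{-2}\le2w_l$, Lemmas 5 and 6 now give

$$\operatorname{var}S_\mu\le\frac{C\Lambda_j}{B_\nu}\,\frac{d_j+\mu}{(1+\mu)^4}\sum_lw_l\|D_l\|_*^2.$$

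Adding the standard deviations, we get $\operatorname{var}S\le Cd_j\Lambda_jB_\nu^{-1}\sum_lw_l\|D_l\|_*^2$. Averaging over the $D_l$ completes the proof. ∎

*Theorem 1:* Let the sampling be of type $\alpha\in(0,1)$. There is a constant $\eta>0$ such that, for all large $n$, estimate (8) satisfies

$$\sup_{k\in\mathcal K}\sup_{m\in\mathcal M}\operatorname{MISE}(\hat m_n)\le Cn^{-2s\kappa}.$$

*Proof:* Put $\mathcal E_\nu=\sum_jw_jE\|\hat\theta_j^\nu-\theta_j\|_*^2$. For $j\le N_\nu$ there are $pd_j^2$ coefficients, and the weight in $\|\cdot\|_*$ is $O(d_j^2)$ on their cells. For a long horizon, the Taylor remainders and the part of $\theta_j$ beyond $d_j$ have norm $O(\epsilon_j)$, by (2). Hence

$$E\|\hat\theta_j^\nu-\theta_j\|_*^2\le Cd_j^6\max_{\lambda,q}E(\hat\vartheta_{j\lambda q}-\vartheta_{j\lambda q})^2+C\epsilon_j^2.$$

The choice of $p$ gives $d_j^6\epsilon_j^2\le h^{2r-2}a_j^2(j/N_\nu)^{2s+2}$. Since $10\varepsilon\le1/2$, we also have $\sum_{j\le N_\nu}d_j^{10}\le CN_\nu$. As either $h=1$ or all $d_j=1$,

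$$\sum_{j\le N_\nu}d_j^{10}\Big(h+\frac1{(1+|j-l|)^2}\Big)\le C(N_\nu h+1).$$

We apply Lemma 3 for $j\le N_\nu$ and (9) for $j>N_\nu$. Using $w_j\le j^{-2}$, we obtain

$$\mathcal E_\nu\le\frac{Ch^{2r-2}}{N_\nu^{2s+2}}+\frac{C(1+N^2\Delta)}{B_\nu h}\Big[\frac{N_\nu\Delta}h+(N_\nu h+1)\mathcal E_{\nu-1}\Big].\tag{11}$$

No constant so far depends on $\eta$.

Observe that $B_\nu h\ge cT/(R-\nu+1)^2$ and $N_\nu(R-\nu+1)^2\le3N$. By (5) and $N^3/n\to0$, the coefficient of $\mathcal E_{\nu-1}$ in (11) is at most

$$C(1+N^2\Delta)(Nh+R^2)/T\le C\eta+o(1).$$

Fix $\eta$ so that this is at most $2^{-2s-3}$ for large $n$. The other term arising from the bracket is at most $C(1+N^2\Delta)N/(nh)\le Ch^{2r-2}N^{-2s-2}$, again by (5). Therefore

$$\mathcal E_\nu\le Ch^{2r-2}2^{-(2s+2)\nu}+2^{-2s-3}\mathcal E_{\nu-1}.$$

Since $\mathcal E_0\le Ch^{2r-2}$, induction gives $\mathcal E_R\le Ch^{2r-2}N^{-2s-2}$.

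By the equivalence of norms on polynomials of degree less than $p$,

$$|\hat a_j-a_j|\le C(d_j/h)^{r-1}\big(\|\hat\theta_j^R-\theta_j\|_*+\epsilon_j\big),\qquad j\le N.$$

Here $d_j^{2r-2}/w_j\le CN^2$. For a long horizon this follows from $\varepsilon r\le1$, and for a short one from (5). Moreover, $(d_j/h)^{r-1}\epsilon_j\le|a_j|(j/N)^s$. Adding $\sum_{j>N}a_j^2\le N^{-2s}$, we find

$$\operatorname{MISE}(\hat m_n)\le Ch^{2-2r}N^2\mathcal E_R+CN^{-2s}\le CN^{-2s}.$$

As $N>\eta n^\kappa/2$, the theorem follows. ∎

## V. Lower bounds

In this section $k\in\mathcal K$ is fixed and may be known to the estimate. The instants are arbitrary, and $\Delta$, $T$ are any numbers such that

$$0<\Delta\le1\le T,\qquad t_{i+1}-t_i\ge\Delta,\qquad t_n-t_1\le T.\tag{12}$$

For an integer $N$, to be chosen anew in each argument, we use the characteristics

$$m=\sum_{N<j\le2N}a_je_j,\qquad|a_j|\le\delta\le2^{-s}N^{-s-1/2}.\tag{13}$$

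They all belong to $\mathcal M$.

Extend the instants to a two-sided infinite grid with gaps in $[\Delta,2\Delta]$, and let $\mathcal G$ consist of the values of $X$ on this grid. Let $P_m$ be the joint law of $\mathcal G$ and the output samples, and let KL denote the Kullback–Leibler divergence. The next lemma accounts for the whole law of the data, including the fluctuations caused by the unobserved parts of the input.

*Lemma 4:* If (13) holds, $N^2\Delta\ge1$, and $\delta^2/\Delta$ is below a sufficiently small constant, then

$$\operatorname{KL}(P_m,P_0)\le\frac{Cn\delta^2}{\Delta N^3}.$$

*Proof:* Write the vector $(W(t_i))$ as $\bar W+\xi$, where $\bar W$ is its conditional mean given $\mathcal G$. For a grid interval $I$, the variable $E\{\int_Ik(t_i-t)\chi_j(t)dt|\mathcal G\}$ has index $j$ on $I$. By Lemma 7, its modulus is at most $Cj^{-2}e^{-\beta\operatorname{dist}(I,t_i)}$. Since $j^2\Delta\ge1$, Lemma 5 shows that the sum over $I$ has mean square at most $C/(j^4\Delta)$. Different indices are orthogonal, so

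$$E|\bar W|^2\le\frac{Cn\delta^2}{\Delta N^3}.\tag{14}$$

For $\gamma\in\mathbb R^n$, the function $g(t)=\sum\gamma_ik(t_i-t)$ is smooth inside each grid interval. Thus $|I|\sup_Ig^2\le8\int_I(g^2+g'^2)$, the supremum being over the interior. The sum of these integrals over $I$ equals $\gamma^T\Gamma\gamma$, where $\Gamma$ is nonnegative definite and $|\Gamma_{ii'}|\le Ce^{-\beta|t_i-t_{i'}|}$. Given $\mathcal G$, the bridges are independent. Also $\sum|a_j|/j\le\delta$. By Lemma 7,

$$E\{e^{\gamma^T\xi}|\mathcal G\}\le e^{\gamma^TQ\gamma/2},\qquad Q=C\delta^2\Gamma.\tag{15}$$

From (12), $\operatorname{tr}Q^2\le C\delta^4n/\Delta$, and the operator norm of $Q$ is at most $C\delta^2/\Delta\le\sigma^2/2$.

Now condition on $\mathcal G$. Let $P$ be the law of the output vector and $\bar P=N(\bar W,\sigma^2\mathrm{Id})$. Since $\xi$ is centered,

$$\operatorname{KL}(P,N(0,\sigma^2\mathrm{Id}))=\operatorname{KL}(P,\bar P)+|\bar W|^2/(2\sigma^2).$$

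Let $\xi'$ be an independent copy of $\xi$ and $G$ an independent standard normal vector. We use Jensen's inequality, the standard formula for the second moment of the likelihood ratio of a normal mixture, and (15) twice:

$$\begin{aligned}e^{\operatorname{KL}(P,\bar P)}&\le\int\Big(\frac{dP}{d\bar P}\Big)^2d\bar P=Ee^{\xi^T\xi'/\sigma^2}\le Ee^{\xi^TQ\xi/(2\sigma^4)}=Ee^{G^TQ^{1/2}\xi/\sigma^2}\\&\le Ee^{G^TQ^2G/(2\sigma^4)}=\det(\mathrm{Id}-Q^2/\sigma^4)^{-1/2}\le e^{\operatorname{tr}Q^2/\sigma^4}.\end{aligned}$$

Because $s\ge1$, we have $\delta^2\le N^{-3}$. Averaging over $\mathcal G$ and using (14) proves the lemma. ∎

*Theorem 2:* Let $k\in\mathcal K$ and let (12) hold. Every estimate $\hat m$ satisfies

$$\sup_{m\in\mathcal M}\operatorname{MISE}(\hat m)\ge c\max\left\{(nT^{2r-1})^{-\frac{2s}{2s+2r+2}},\ n^{-\frac{2s}{2s+3}},\ (n/\Delta)^{-\frac{2s}{2s+5}}\right\}.$$

The first two bounds hold even if the whole input path is observed.

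*Proof:* Suppose first that the path is observed, and take (13) with $\delta=2^{-s}N^{-s-1/2}$. The output vector is $Ha+Z$, where $H_{ij}=\int k(t_i-t)e_j(U(t))dt$. Let the $a_j$ be independent, with density $\delta^{-1}\cos^2(\pi a/2\delta)$ on $[-\delta,\delta]$. This density has Fisher information $\pi^2/\delta^2$. The van Trees inequality [12], applied given the path, states that the Bayes square error of any estimate of $a$ is at least $\operatorname{tr}F^{-1}$, where

$$F=\sigma^{-2}H^TH+\pi^2\delta^{-2}\mathrm{Id}.$$

Let $H=H_0+H_1$ with $\operatorname{rank}H_0\le N/2$. Sum the inequality $v^TF^{-1}v\ge1/(v^TFv)$ over an orthonormal basis of $\ker H_0$. The Cauchy–Schwarz and Jensen inequalities then give

$$E\operatorname{tr}F^{-1}\ge\frac{N^2/4}{\sigma^{-2}E\operatorname{tr}H_1^TH_1+\pi^2N\delta^{-2}}.$$

Consequently, the error is at least $cN^{-2s}$ whenever

$$E\operatorname{tr}H_1^TH_1\le CN^{2s+2}.\tag{16}$$

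By (1), $E(\int g(t)e_j(U(t))dt)^2\le2j^{-2}\int g^2$. For $H_0=0$, the left side of (16) is thus at most $Cn/N$. Taking $N=\lceil n^{1/(2s+3)}\rceil$ proves the second bound.

For the first bound we may assume $T^{2s+3}\le n$, since otherwise it follows from the second. Take $N=2r\lceil(nT^{2r-1})^{1/(2s+2r+2)}\rceil$ and divide $[t_1,t_1+T]$ into $N/(2r)$ cells of length $\tau=2rT/N\le1$. For $t_i$ in the cell with left end $b$, define the $i$th row of $H_0$ by replacing $k(t_i-t)$ with

$$1_{\{t<b\}}\sum_{q<r}k^{(q)}(b-t)(t_i-b)^q/q!.$$

On each cell, the columns of $H_0$ are polynomials in $t_i$ of degree less than $r$. Hence $\operatorname{rank}H_0\le N/2$. By (2), the replacement changes the kernel by $O(\tau^re^{-\beta(b-t)})$ for $t<b$ and by $O(\tau^{r-1})$ for $b\le t\le t_i$. The integral of the squared change is $O(\tau^{2r-1})$. So the left side of (16) is at most $Cn\tau^{2r-1}/N\le CN^{2s+2}$, and the first bound follows.

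For the third bound, take $N=32\lceil(n/\Delta)^{1/(2s+5)}\rceil$. We may assume $(n/\Delta)^{1/(2s+5)}\le n^{1/(2s+3)}$, since otherwise the second bound is stronger. This implies $N^2\Delta\ge1$. In (13), let $a_j=\pm\delta$ with $\delta=c_0N^{-s-1/2}$ and $c_0$ small. Then $\delta^2/\Delta\le c_0^2$, and Lemma 4 gives $\operatorname{KL}(P_m,P_0)\le Cc_0^2N$.

We use two standard facts, see [13]. By the Varshamov–Gilbert bound, there are $K\ge2^{N/8}$ sign vectors, any two of which differ in at least $N/8$ places. By Fano's inequality, any test among $K$ laws whose divergences from a common law are at most $D$ has average error probability at least $1-(D+\ln2)/\ln K$. For small $c_0$ this is at least $1/2$. The selected characteristics are at squared distances of at least $N\delta^2/2$ from one another. Hence the error is at least $cN\delta^2\ge cN^{-2s}$, even for estimates using all of $\mathcal G$. ∎

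## VI. Sampling and convergence rate

The preceding results answer our question.

*Theorem 3:* Let the assumptions of Section II hold.

(a) For sampling of type $\alpha\in(0,1)$ and all large $n$,

$$cn^{-2s\kappa}\le\inf_{\hat m}\sup_{k\in\mathcal K}\sup_{m\in\mathcal M}\operatorname{MISE}(\hat m)\le Cn^{-2s\kappa}.$$

The order is the same if $k$ is known.

(b) The best order of the minimax error over all deterministic choices of $n$ instants is $n^{-2s/(2s+3)}$. Sampling of type $\alpha$ attains it if and only if

$$\frac1{2s+3}\le\alpha\le\frac{2s+1}{2s+3}.$$

(c) If the gaps $t_{i+1}-t_i$ are bounded away from zero, the minimax error is at least a constant multiple of $n^{-2s/(2s+5)}$.

*Proof:* Under (3), condition (12) holds for large $n$ with constant multiples of $n^{\alpha-1}$ and $n^\alpha$. Theorems 1 and 2 then give (a). The second bound in Theorem 2 holds for all instants, and the middle term in (4) is the minimum exactly for the stated $\alpha$. This gives (b). Part (c) is the third bound in Theorem 2. ∎

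For $s=2$, $r=1$ and $t_i=i^\alpha$, the orders are as follows.

| Sampling | Order of the minimax MISE |
|---|---|
| $0<\alpha\le1/7$ | $n^{-(1+\alpha)/2}$ |
| $1/7\le\alpha\le5/7$ | $n^{-4/7}$ |
| $5/7\le\alpha<1$ | $n^{-4(2-\alpha)/9}$ |
| $\alpha\ge1$ | at least $n^{-4/9}$ |

The proofs show where the three terms in (4) come from. The signal $e_j(U(t))$ has correlation time $j^{-2}$, so the linear subsystem reduces its amplitude by a factor of order $j$. No choice of instants avoids this, which explains the middle term.

If the step exceeds $j^{-2}$, the samples reveal this signal only near the sampling instants. This explains the last term.

If the horizon $T$ is smaller than the number $N$ of coefficients sought, they must be read from variations of the output over times of order $T/N$. The linear subsystem damps such variations according to its relative degree, which explains the first term.

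For $r=1$ we have $\kappa>1/(2s+5)$ for every $\alpha\in(0,1)$. In that case, even a horizon growing as an arbitrarily small power of $n$ gives a better rate than any fixed step.

## VII. Final remarks

The ranking of sampling methods suggested by the bounds in [3] is tied to the white input. With a Brownian input, the optimal order requires both a growing horizon and a shrinking step, and ignorance of the impulse response does not change that order.

Other input densities are covered if the input is $\Phi(U(t))$ with a known strictly increasing $\Phi$. The assumptions and the error then refer to $m\circ\Phi$. We have not treated general diffusion inputs or unknown $s$ and $r$. For a fixed step, only a lower bound has been proved. Algorithm (8) serves to establish the rate, and its constants have not been optimized.

## Appendix

A square integrable complex random variable has *index* $z\in\mathbb Z$ *on the interval* $I$ if it equals $\chi_z(t)$ times a function of the increments of $X$ on $I$. If this holds for one $t\in I$, it holds for all. Indices add under multiplication.

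*Lemma 5:* Variables with different indices are orthogonal and uncorrelated. Suppose $\xi,\xi'$ have index $z$ on nonoverlapping intervals at distance $d\ge0$. If $z=0$, they are independent. If $z\ne0$, they are centered and

$$|E\xi\overline{\xi'}|\le\|\xi\|_2\|\xi'\|_2e^{-z^2d}.$$

Consequently, if $\xi_b$ has index $z$ on $I+b$ for $B$ points $b$ spaced $3h$ apart, then

$$\operatorname{var}\Big[\frac1B\sum_b\xi_b\Big]\le\frac CB\Big(1+\frac{|I|}h+\frac1{h(1+|z|)^2}\Big)\max_b\|\xi_b\|_2^2.$$

*Proof:* Since $X(0)$ is uniform and independent of the increments, a variable of nonzero index has zero mean. This gives the first assertion.

Let $t\le t'$ be the facing ends of the two intervals. Write $\xi=\chi_z(t)\xi_0$ and $\xi'=\chi_z(t')\xi_0'$. The variables $\xi_0$, $\xi_0'$ and $\chi_z(t)\chi_{-z}(t')$ are independent, and the last has mean $e^{-z^2d}$. This proves the claims about $\xi,\xi'$.

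Finally, each $I+b$ overlaps $O(1+|I|/h)$ of the others. For the remaining ones use $\sum_{q\ge0}e^{-3hz^2q}\le1+1/(3hz^2)$ when $z\ne0$. ∎

*Lemma 6:* Let $|g|\le1$, let $g$ vanish outside an interval $I$, and let $l\ne0$. Then $\|\int g\chi_l\|_4^2\le5|I|/l^2$. If $\int g=0$, then also $\|\int g\chi_l\|_4^2\le5l^2|I|^3$.

*Proof:* Expand $E|\int g\chi_l|^4$ as an integral over $I^4$. For ordered times $u_1<u_2<u_3<u_4$, independence of the increments bounds the modulus of the integrand by $e^{-l^2(u_2-u_1)-l^2(u_4-u_3)}$. The integral is thus at most $24|I|^2/l^4$.

If $\int g=0$, subtract from $\chi_l(t)$ its value at a point $b\in I$. Then apply Minkowski's inequality and $\|\chi_l(t)-\chi_l(b)\|_4^2\le l^2\|X(t)-X(b)\|_4^2\le2\sqrt3\,l^2|I|$. ∎

*Lemma 7:* Let $g$ be continuous on $I=[b,b']$, and let $E_I$ denote expectation given $X(b)$ and $X(b')$. Then, for $j\ne0$,

$$\Big|E_I\int_Ig\chi_j\Big|\le4j^{-2}\sup_I|g|.$$

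If $m=\sum a_je_j$ is a finite sum and $F=\int_Ig(t)m(U(t))dt$, then

$$E_Ie^{F-E_IF}\le\exp\Big\{32|I|\sup_Ig^2\Big(\sum|a_j|/j\Big)^2\Big\}.$$

*Proof:* Let $b\le t<u<b'$. Given $X(t)=y$ and $X(b')$, the variable $X(u)$ is normal with variance $2(u-t)(b'-u)/(b'-t)$. Its mean is affine in $y$, with slope in $[0,1]$. Moreover,

$$\int_t^{b'}\exp\Big\{-j^2\frac{(u-t)(b'-u)}{b'-t}\Big\}du\le2\int_0^\infty e^{-j^2u/2}du=\frac4{j^2}.\tag{17}$$

Taking $t=b$ proves the first assertion.

The martingale obtained by conditioning $F$ on $X(b')$ and the path up to time $t$ equals $\int_b^tg\,m(U)+v(t,X(t))$, where

$$v(t,y)=E\Big\{\int_t^{b'}g\,m(U)\,\Big|\,X(t)=y,\ X(b')\Big\}.$$

Differentiating in $y$ and using (17), we get $|v_y|\le4\sqrt2\sup_I|g|\sum|a_j|/j$. By Itô's formula, the quadratic variation of the martingale is

$$2\int_Iv_y^2(t,X(t))dt\le64|I|\sup_Ig^2\Big(\sum|a_j|/j\Big)^2.$$

A continuous martingale starting at zero, with quadratic variation at most $A$, has exponential moment at most $e^{A/2}$. The second assertion follows. ∎

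## References

[1] W. Greblicki and M. Pawlak, *Nonparametric System Identification*. Cambridge: Cambridge University Press, 2008.

[2] W. Greblicki, "Continuous-time Hammerstein system identification," *IEEE Transactions on Automatic Control*, vol. 45, no. 6, pp. 1232–1236, 2000.

[3] W. Greblicki, "Continuous-time Hammerstein system identification from sampled data," *IEEE Transactions on Automatic Control*, vol. 51, no. 7, pp. 1195–1200, 2006.

[4] T.-C. Lin and K. T. Wong, "Hammerstein system with a stochastic input of arbitrary/unknown autocorrelation – nonparametric estimator of the static nonlinear subsystem," *IET Signal Processing*, vol. 15, no. 5, pp. 301–313, 2021.

[5] X. Wang and D. Ruppert, "Optimal prediction in an additive functional model," *Statistica Sinica*, vol. 25, pp. 567–589, 2015.

[6] E. Gobet, M. Hoffmann, and M. Reiß, "Nonparametric estimation of scalar diffusions based on low frequency data," *Annals of Statistics*, vol. 32, no. 5, pp. 2223–2253, 2004.

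[7] J. Chorowski, "Nonparametric volatility estimation in scalar diffusions: Optimality across observation frequencies," *Bernoulli*, vol. 24, pp. 2934–2990, 2018.

[8] R. Altmeyer and J. Chorowski, "Estimation error for occupation time functionals of stationary Markov processes," *Stochastic Processes and their Applications*, vol. 128, pp. 1830–1848, 2018.

[9] E.-W. Bai, "An optimal two-stage identification algorithm for Hammerstein–Wiener nonlinear systems," *Automatica*, vol. 34, no. 3, pp. 333–338, 1998.

[10] G. W. Wasilkowski and H. Woźniakowski, "The power of standard information for multivariate approximation in the randomized setting," *Mathematics of Computation*, vol. 76, pp. 965–988, 2007.

[11] D. Krieg, "Optimal Monte Carlo methods for $L^2$-approximation," *Constructive Approximation*, vol. 49, pp. 385–403, 2019.

[12] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

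[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.
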